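# Decentralized Pliable Index Coding with Arbitrary Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pliable Index CODing with $t$ requests, PICOD$(t)$, there are $m$ messages and each user wants any $t$ that it lacks. Liu and Tuninetti found the optimal total code-length when the users serve one another, every side information set with size in $S=[s_{\min}:s_{\max}]$ is present, and every user may transmit at any rate. Here the senders are arbitrary: each subset of the messages may be stored at a sender with its own rate constraint. Let $a=m-s_{\max}-t$ and $b=m-s_{\min}$.

(i) For these consecutive complete–$S$ users, we determine the capacity region exactly when $b\ge 2a$, and otherwise to within a factor $2a/(b-1)\le 2$.

(ii) For the same users and all parameters, we find the exact tradeoff between the storage per sender and the total code-length.

(iii) For every rational rate vector, a single linear code with five times those rates solves all the complete–$S$ problems, for any $S$ and $t$, that are solvable at the original rates.

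(iv) For $b\ge 3t-1$, we find the exact worst-case decentralized code-length over all populations whose side information sets have sizes in $S$ and cover the messages.

The converse bounds hold for non-linear and interactive codes.

## I. Introduction

### A. Motivation

In PICOD$(t)$, the code designer chooses which $t$ new messages each user receives [2]. The *complete–$S$* problem contains one user for every side information set whose size is in $S$. A code for it therefore serves any audience about which only those sizes are known.

Liu and Tuninetti [1] asked what happens when the central transmitter is removed. For consecutive $S$, they showed that nothing is lost unless every user must decode all that it lacks. Their code is a sparse Maximum Distance Separable (MDS) code on a subset of the messages.

Completeness plays two roles in that result. It makes the audience as demanding as possible, but it also supplies every sender that the designer could ask for, with no limit on any sender's rate. In a peer-to-peer or storage network, the senders are whichever nodes happen to be present, and they have limited storage and unequal links. This paper asks what pliability is worth in that situation, and whether sparse MDS codes remain the right codes.

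### B. Past Work

The centralized consecutive complete–$S$ problem has optimal length $\min\{s_{\max}+t,\,m-s_{\min}\}$. This was proved for linear codes in [2] and for all codes in [3]. Later work on decentralized PICOD treats security constraints and particular side information patterns [6]–[8]. For fixed demands, Porter and Wootters [5] showed that the users can simulate a centralized linear code at twice its length. These results concern the total length.

Individual rate constraints are studied in distributed index coding, where demands are fixed. The general bounds of [4] determine the sum-capacity for four messages and equal link capacities. When every user wants everything, the problem becomes cooperative data exchange, for which the cut-set bounds are tight [9], [10]. We know of no earlier capacity region result for pliable users with arbitrary senders.

We use several known tools. Lemma 1 is the standard generic sparse code obtained from Hall's theorem (see, e.g., [12]). Lemma 2 is a multi-sender form of the acyclic bound [13], phrased with the stopping sets of iterative decoding [14]. Lemma 4 is due to Frankl and Katona [15], and the same counting statement underlies the converse in [3]. The last step of Lemma 3 is Schnirelmann's pigeonhole argument for sumsets. The uncrossing of tight sets in Section VII is familiar from data exchange algorithms [10], [11].

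### C. Contributions

The main difficulty is that the desired messages can be chosen to suit the senders. Different choices give different cut-set bounds, and the capacity region need not be convex. A centralized converse needs one large acyclic set for each choice. Here we need enough acyclic sets to test every rate vector.

Our main step is a structure result for consecutive $S$ (Lemma 3 and Section IV-C). *For any choice of desired messages, one can discard $a$ messages so that every remaining set of at most $b$ messages has an acyclic subset of at least half its size.* This gives the capacity region to within a factor of two, and a stronger form gives it exactly when $b\ge2a$. The same framework yields the exact storage–communication tradeoff, a code that is universal over $S$ and $t$, and, for $b\ge 3t-1$, the worst-case length for arbitrary populations.

### D. Paper Organization

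Section II defines the model and Section III states the results. Sections IV–VII prove Theorems 1–4 in order. Section VIII lists what remains open.

### E. Notation

We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$ and $x^+=\max\{x,0\}$. The messages indexed by $T$ are denoted by $W_T$. We set $\binom{p}{q}=0$ for $p<q$.

## II. System Model

The system has the following components.

(i) There are $m$ independent uniform messages $W_1,\dots,W_m$ of $\kappa$ bits each.

(ii) User $u_i$, $i\in[n]$, knows $W_{A_i}$ and lacks the messages in $B_i:=[m]\setminus A_i$.

(iii) For each $J\subseteq[m]$ there is a sender $J$, which stores $W_J$ and has rate $\ell_J\ge0$. An absent sender has rate zero.

(iv) The senders broadcast noiselessly according to a fixed schedule. A transmission may depend on the sender's messages and on all earlier transmissions.

(v) A code fixes desired sets $D_i\subseteq B_i$ with $|D_i|=t$. User $u_i$ estimates $W_{D_i}$ from $W_{A_i}$ and all the transmissions.

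The vector $\boldsymbol\ell=(\ell_J)$ is *achievable* if, for every $\epsilon>0$, there is a code for some $\kappa$ in which each sender $J$ sends at most $(\ell_J+\epsilon)\kappa$ bits and the probability that any user errs is at most $\epsilon$. Its *code-length* is $\sum_J\ell_J$. The *decentralized* problem of [1] is the case in which $\ell_J=0$ unless $J$ is one of the $A_i$.

For $T\subseteq[m]$, let
$$f(T):=\sum_{J:\,J\cap T\neq\emptyset}\ell_J .$$
This function is monotone and submodular. We call $T$ *$\boldsymbol\ell$-routable* if $f(T')\ge|T'|$ for all $T'\subseteq T$.

For nonempty $S\subseteq[0:m-t]$, the *capacity region* $\mathcal C(S,t)$ is the set of achievable vectors when the $A_i$ are all the sets with size in $S$. For $S=[s_{\min}:s_{\max}]$ we put
$$a:=m-s_{\max}-t,\qquad b:=m-s_{\min},\qquad d:=m-a,\qquad r:=\min\{b,d\}.$$
Each user then lacks between $a+t$ and $b$ messages. The parameter $a$ measures pliability, since every user can afford to ignore $a$ messages. The centralized optimal length is $r$.

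Finally, define the *sparse MDS region*
$$\mathcal R(S,t):=\bigcup_{Z\subseteq[m],\ |Z|=d}\big\{\boldsymbol\ell:\ f(T)\ge|T|\ \text{ for all } T\subseteq Z \text{ with } |T|\le b\big\}.$$

## III. Main Results

**Theorem 1 (capacity region).** Let $S=[s_{\min}:s_{\max}]\subseteq[0:m-t]$. Then $\mathcal R(S,t)\subseteq\mathcal C(S,t)$, and the following hold.

1. If $b\ge2a$, then $\mathcal C(S,t)=\mathcal R(S,t)$.
2. If $b<2a$, then $\frac{2a}{b-1}\boldsymbol\ell\in\mathcal R(S,t)$ for every $\boldsymbol\ell\in\mathcal C(S,t)$. This factor is at most $2$.
3. If $b<2a$ and $m\ge a(a+1)$, the factor in part 2 cannot be replaced by any number below $a/\lfloor b/2\rfloor$.

**Theorem 2 (storage–communication tradeoff).** Let $S=[s_{\min}:s_{\max}]\subseteq[0:m-t]$ and $\mu\in[d]$. If the available senders are those that store at most $\mu$ messages, the optimal code-length of the complete–$S$ PICOD$(t)$ is
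$$\ell^\star(\mu)=\frac{r}{1-\binom{d-r}{\mu}\big/\binom{d}{\mu}}. \tag{1}$$

**Theorem 3 (one code for all $S$ and $t$).** For every rational vector $\boldsymbol\ell$ there is a single linear code with rates $5\boldsymbol\ell$ that solves the complete–$S$ PICOD$(t)$ for every pair $(S,t)$ with $\boldsymbol\ell\in\mathcal C(S,t)$. Here $S$ need not be consecutive.

**Theorem 4 (arbitrary populations).** Let $S=[s_{\min}:s_{\max}]\subseteq[0:m-t]$, with $s_{\max}\ge1$ and $b\ge3t-1$. Among all decentralized PICOD$(t)$ problems with $|A_i|\in S$ for all $i$ and $\bigcup_iA_i=[m]$, the largest optimal code-length is
$$\min\big\{d,\ b+(t-1-a)^+\big\}. \tag{2}$$
Every such problem has a scalar linear code of at most this length.

We make some remarks before turning to the proofs.

1. All the codes we construct are linear, non-interactive and error-free.

2. For $S=\{s\}$, the condition $b\ge2a$ says that each user wants at least half of what it lacks. For $m\ge a(a+1)$, Theorem 1 shows that $\mathcal R$ is the capacity region *if and only if* $b\ge2a$, and that the factor in part 2 is exact for odd $b$.

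3. The capacity region need not be convex. With $m=2$, $t=1$ and $S=\{0\}$, the senders $\{1\}$ and $\{2\}$ achieve the rates $(1,0)$ and $(0,1)$, but not $(1/2,1/2)$. One therefore cannot prove Theorem 2 by symmetrizing a code.

4. Both branches of [1, Theorem 1] are the point $\mu=s_{\max}$ of (1). In general, decentralization is free exactly when $\mu>d-r$. At $\mu=s_{\max}$ this fails only if $s_{\min}=m-t$, which explains the exceptional case in [1]. For example, with $m=100$, $S=\{90\}$ and $t=1$, the optimal length is $91$ for $\mu=1$, about $14.13$ for $\mu=10$, and $10$ for $\mu\ge82$.

5. For arbitrary $S$, let $\mathcal R_S:=\bigcap_{s\in S}\mathcal R(\{s\},t)$. Theorems 1 and 3, with rational approximation from above, give
$$5\,\mathcal R_S\subseteq\mathcal C(S,t)\subseteq\tfrac12\,\mathcal R_S .$$
Thus every complete–$S$ capacity region has an explicit description to within an absolute constant.

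6. With a central transmitter, the worst case over the populations of Theorem 4 is $\min\{d,b\}$. In the range of that theorem, and for $d\geq b+t-1$, decentralization therefore adds exactly $(t-1-a)^+$ to the worst-case length. Each unit of pliability saves one transmission until the loss disappears. This is a worst-case form of the connection between pliability and decentralization that [1] asks about.

## IV. Proof for Theorem 1

### A. Achievability

**Lemma 1.** Let $\boldsymbol\ell$ be rational and $Z\subseteq[m]$. There is a linear code with rates $\boldsymbol\ell$, involving only $W_Z$, with the following property. Take any group of senders, and let $\boldsymbol\ell'$ be $\boldsymbol\ell$ with all other rates set to zero. If $T\subseteq Z$ is $\boldsymbol\ell'$-routable, then $W_T$ is determined by the transmissions of that group together with the messages in $Z\setminus T$ that the group stores. If $\boldsymbol\ell$ is integral, the code is scalar.

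We call this the *generic code on $Z$*.

*Proof.* Split each message into $\nu$ pieces, where all $\nu\ell_J$ are integers. Sender $J$ sends $\nu\ell_J$ linear combinations of the pieces of $W_{J\cap Z}$, with distinct indeterminates as coefficients. Over a large enough field of characteristic two, we can assign values so that every minor that is a nonzero polynomial remains nonzero.

Any set of pieces that touches exactly the messages in $T'\subseteq T$ has at most $\nu|T'|$ elements. By routability, at least $\nu|T'|$ rows of the group involve these pieces. Hall's theorem matches all pieces of $W_T$ to distinct rows, so the corresponding minor is nonzero. Subtracting the other messages and inverting gives $W_T$. ∎

Let $\boldsymbol\ell\in\mathcal R(S,t)$, with set $Z$, and round its positive entries up to nearby rationals. Each user lacks at least $(a+t)-a=t$ and at most $b$ messages of $Z$. These form a routable set, so the generic code on $Z$ delivers them all.

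### B. Converse: Stopping Sets

Fix the desired sets for any population of users. Call $U\subseteq[m]$ a *stopping set* if
$$U\subseteq B_i\ \Longrightarrow\ U\cap D_i=\emptyset\qquad\text{for every } i .$$
The empty set is a stopping set, and unions of stopping sets are stopping sets. Call a set *acyclic* if it contains no nonempty stopping set.

If $P$ is acyclic and $P\cup\{x\}$ is not, we say that $P$ *blocks* $x$. In that case there is a stopping set $U_x$ with
$$x\in U_x\subseteq P\cup\{x\}. \tag{3}$$

**Lemma 2.** If $\boldsymbol\ell$ is achievable, there is a choice of desired sets for which every acyclic set is $\boldsymbol\ell$-routable.

*Proof.* There are finitely many choices of desired sets, so one of them occurs for arbitrarily small $\epsilon$. Fix it, and let $T$ be acyclic.

Give an observer $W_{[m]\setminus T}$ and the transmissions of the senders that meet $T$. It can compute all other transmissions in the order of the schedule. As long as its set $T'\subseteq T$ of unknown messages is nonempty, $T'$ is not a stopping set. So some user has $T'\subseteq B_i$ and $T'\cap D_i\neq\emptyset$, and the observer can run that user's decoder. It thus recovers $W_T$ whenever no user errs.

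Counting the message tuples on which no user errs gives
$$(1-\epsilon)\,2^{|T|\kappa}\le 2^{(f(T)+2^m\epsilon)\kappa}.$$
Letting $\epsilon\to0$ gives $f(T)\ge|T|$. Subsets of $T$ are also acyclic, so $T$ is routable. ∎

In the complete–$S$ problem, let $s\in S$ and let $U$ be a stopping set with $|U|\le m-s$. Some user with $|A_i|=s$ has $U\subseteq B_i$, and hence $|U|\le m-s-t$. For consecutive $S$, it follows that
$$\text{no stopping set has size in } [a+1:b]. \tag{4}$$
Call a stopping set *small* if its size is at most $a$. In the next two subsections, $\boldsymbol\ell$ is achievable and the desired sets are those of Lemma 2.

### C. Case $b\ge2a$

The union of two small stopping sets has size at most $2a\le b$, so it is small by (4). Therefore the union $Y$ of all small stopping sets is small. Choose $Z\subseteq[m]\setminus Y$ with $|Z|=d$.

Let $T\subseteq Z$ with $|T|\le b$. A stopping subset of $T$ is small by (4), so it lies in $Y$ and must be empty. Thus $T$ is acyclic and $f(T)\ge|T|$. This proves part 1.

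### D. Case $b<2a$

Small stopping sets may now cover all the messages. We show that those outside a suitable set $Y$ contain only short chains.

For a stopping set $U$, let $L(U)$ be the largest number of steps in a strictly decreasing chain of stopping sets from $U$ to $\emptyset$. Put
$$\theta:=1-\frac{b-1}{2a},\qquad \psi(U):=L(U)-\theta|U|.$$
Since $a<b<2a$, we have $0<\theta\le 1/2$.

**Lemma 3.** Let $Y$ maximize $\psi$ among the small stopping sets. Then every small stopping set $U$ disjoint from $Y$ satisfies $L(U)\le\theta|U|$.

*Proof.* Suppose not, and take an inclusion-minimal counterexample $U$, so that $\psi(U)>0$. Concatenating chains gives $L(Y\cup U)\ge L(Y)+L(U)$, and hence $\psi(Y\cup U)>\psi(Y)$. So $Y\cup U$ is not small, and by (4) its size exceeds $b$. Define
$$p:=|Y|+|U|-b,\qquad q:=|Y|+|U|-a .$$
Since $Y$ and $U$ are small,
$$1\le p<q\le\min\{|Y|,|U|\}\le a .$$

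Take longest chains $Y=Y_0\supsetneq Y_1\supsetneq\cdots\supsetneq\emptyset$ and $U=U_0\supsetneq U_1\supsetneq\cdots\supsetneq\emptyset$. Let $y_i:=|Y|-|Y_i|$ and $v_j:=|U|-|U_j|$.

We have $L(Y_i)\ge L(Y)-i$ and $\psi(Y_i)\le\psi(Y)$. Likewise $L(U_j)\ge L(U)-j$, and minimality gives $\psi(U_j)\le0<\psi(U)$ for $j\ge1$. Therefore
$$i\ge\theta y_i\quad(i\ge0),\qquad j>\theta v_j\quad(j\ge1). \tag{5}$$
Each $Y_i\cup U_j$ is a stopping set of size $|Y|+|U|-y_i-v_j$. By (4),
$$y_i+v_j\notin[p:q-1]\qquad\text{for all } i,j. \tag{6}$$

Let $\alpha$ be the first index with $y_\alpha\ge p$, and $\beta$ the first with $v_\beta\ge p$. Both exist and are positive. Since $y_0=v_0=0$, (6) forces $y_\alpha\ge q$ and $v_\beta\ge q$. Using (5) and $q\le a$,
$$\alpha+\beta>2\theta q=q-\frac qa\,(b-a-1)\ \ge\ q-(b-a-1)=p+1 .$$

Now consider the two lists
$$y_0,\dots,y_{\alpha-1}\qquad\text{and}\qquad p-v_0,\dots,p-v_{\beta-1}.$$
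Each consists of distinct elements of $[0:p]$, and together they have more than $p+1$ entries. Hence $y_i+v_j=p$ for some $i,j$, which contradicts (6). ∎

Choose $Z\subseteq[m]\setminus Y$ with $|Z|=d$, and let $T\subseteq Z$ with $|T|\le b$. The union $U$ of all stopping subsets of $T$ is small by (4).

Let $P$ be a maximal acyclic subset of $T$. It blocks every $x\in T\setminus P$. Adding the sets $U_x$ of (3) one at a time gives a strictly increasing chain of stopping sets inside $U$. Thus
$$|T\setminus P|\le L(U)\le\theta|U|\le\theta|T| .$$
By Lemma 2,
$$f(T)\ge f(P)\ge|P|\ge\frac{b-1}{2a}\,|T|,$$
which proves part 2.

### E. Tightness

Let $\rho:=\lfloor b/2\rfloor$, so that $1\le\rho<a$. Form $a+1$ disjoint blocks of $a$ messages. Each block has its own sender of rate $\rho$, which sends $\rho$ generic combinations of the block. Every remaining message has its own sender of rate one and is sent uncoded.

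A user decodes every block in which it lacks at most $\rho$ messages. It lacks at most $b\le2\rho+1$ messages in all, so it fails on at most one block. It therefore decodes at least $|B_i|-a\ge t$ messages, and this vector $\boldsymbol\ell$ is achievable.

Every set $Z$ of size $m-a$ contains a whole block $T$, for which $|T|=a\le b$ and $f(T)=\rho$. So $\gamma\boldsymbol\ell\in\mathcal R(S,t)$ requires $\gamma\ge a/\rho$. This proves part 3.

## V. Proof for Theorem 2

### A. Extending Acyclic Sets

**Lemma 4 (Frankl and Katona [15]).** Let $E_1,\dots,E_k$ be subsets, not necessarily distinct, of a set of size $a$. If $|\bigcap_{i\in I}E_i|\ne|I|-1$ for every nonempty $I\subseteq[k]$, then $k\le a$.

*Proof.* We use induction on $a$. The hypothesis makes every $E_i$ nonempty, which settles $a=0$.

Let $\deg(x)$ be the number of sets containing $x$. For $x\in E_i$, consider the sets $(E_j\cap E_i)\setminus\{x\}$ with $j\ne i$ and $x\in E_j$. They satisfy the hypothesis inside $E_i\setminus\{x\}$, so $\deg(x)\le|E_i|$ by induction. Hence
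$$k=\sum_i\sum_{x\in E_i}\frac1{|E_i|}\le\sum_i\sum_{x\in E_i}\frac1{\deg(x)}\le a. \qquad ∎$$

**Lemma 5.** If (4) holds, an acyclic set $P$ with $|P|<b$ blocks at most $a$ messages.

*Proof.* Suppose $P$ blocks $x_1,\dots,x_{a+1}$, with stopping sets $U_{x_i}$ as in (3). If $|P|\ge a$, let $P'$ be a subset of $P$ of size $a$. Otherwise obtain $P'$ by adding dummy elements to $P$ until its size is $a$. In both cases $|P\setminus P'|\le b-1-a$.

Apply Lemma 4 to the $a+1$ sets $E_i=P'\setminus U_{x_i}$. It gives a nonempty $I$ with $|\bigcap_{i\in I}E_i|=|I|-1$. The stopping set $\bigcup_{i\in I}U_{x_i}$ then consists of $|I|$ of the $x_i$, exactly $a+1-|I|$ elements of $P'$, and at most $b-1-a$ further elements. Its size lies in $[a+1:b]$, contrary to (4). ∎

### B. Converse

Let $\boldsymbol\ell$ be achievable, with code-length $\ell$ and with $\ell_J=0$ for $|J|>\mu$. Take the desired sets of Lemma 2. We grow acyclic sets $\emptyset=P_0\subset\cdots\subset P_r$, with $|P_j|=j$, while avoiding as much sender rate as possible.

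Let $M_j:=\ell-f(P_j)$ be the total rate of the senders disjoint from $P_j$. For $j<r$, Lemma 5 shows that at least $m-j-a=d-j$ messages can be added to $P_j$ while keeping it acyclic. Each sender stores at most $\mu$ of them. By averaging, one of these messages is stored by senders that contribute at most $\mu M_j/(d-j)$ to $M_j$. Adding it gives
$$M_{j+1}\ge M_j\Big(1-\frac{\mu}{d-j}\Big)^+ .$$
Multiplying over $j$ yields $M_r\ge\ell\binom{d-r}{\mu}/\binom d\mu$. Lemma 2 gives $\ell-M_r=f(P_r)\ge r$, so $\ell$ is at least the value in (1).

### C. Achievability

Let $\ell$ be the value in (1), and fix $Z$ with $|Z|=d$. Divide $\ell$ equally among the senders $J\subseteq Z$ with $|J|=\mu$. For $T\subseteq Z$ we then have $f(T)=\varphi(|T|)$, where
$$\varphi(j)=\ell\left(1-\binom{d-j}{\mu}\Big/\binom d\mu\right).$$
The increments $\varphi(j+1)-\varphi(j)=\ell\binom{d-j-1}{\mu-1}/\binom d\mu$ are non-increasing. Since $\varphi(0)=0$ and $\varphi(r)=r$, we get $\varphi(j)\ge j$ for all $j\le r$. The rate vector is therefore in $\mathcal R(S,t)$.

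## VI. Proof for Theorem 3

### A. An Augmentation Lemma

Routable sets have the following substitute for the matroid exchange property.

**Lemma 6.** If $P$ is $\boldsymbol\ell$-routable, $Q$ is $2\boldsymbol\ell$-routable and $|Q|<|P|$, then $Q\cup\{x\}$ is $2\boldsymbol\ell$-routable for some $x\in P\setminus Q$.

*Proof.* Let
$$g(X):=\min_{Q'\subseteq Q}\big(2f(X\cup Q')-|Q'|\big).$$
Suppose $Q_1$ and $Q_2$ attain the minimum for $X_1$ and $X_2$. Submodularity and monotonicity give
$$f(X_1\cup X_2\cup Q_1\cup Q_2)\le f(X_1\cup Q_1)+f(X_2\cup Q_2)-f(Q_1\cap Q_2).$$
Since $2f(Q_1\cap Q_2)\ge|Q_1\cap Q_2|$, it follows that $g(X_1\cup X_2)\le g(X_1)+g(X_2)$.

Put $X:=P\setminus Q$. If no element of $X$ can be added to $Q$, then $g(\{x\})<1$ for each $x\in X$, and so $g(X)<|X|$. But for every $Q'\subseteq Q$, routability of $P$ gives
$$2f(X\cup Q')-|Q'|\ \ge\ 2|X|+2|Q'\cap P|-|Q'|\ \ge\ 2|X|-|Q\setminus P|\ >\ |X|,$$
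a contradiction. ∎

### B. The Code

Start from $F_0=\emptyset$. Given $F_j$, choose a *smallest* set $X\subseteq[m]\setminus F_j$ with
$$3\big(f(F_j\cup X)-f(F_j)\big)<|X|,$$
and put $F_{j+1}=F_j\cup X$. Stop, at $F_h$ say, when there is no such set. Summing these inequalities shows that
$$f(F_j)\le|F_j|/3\qquad\text{for all } j. \tag{7}$$

Choose greedily $Q_0\subseteq\cdots\subseteq Q_h$, where $Q_j$ is an inclusion-maximal $2\boldsymbol\ell$-routable subset of $F_j$. The code has two parts:

- the generic code on $Q_h$ with rates $2\boldsymbol\ell$, which gives $W_{Q_h}$ to everyone;
- the generic code on $[m]$ with rates $3\boldsymbol\ell$.

The construction depends only on $\boldsymbol\ell$.

### C. Decoding

Suppose $\boldsymbol\ell\in\mathcal C(S,t)$, and take the desired sets of Lemma 2. Consider a user that lacks the set $B$. In this subsection put $b:=|B|$ and $a:=b-t$. By Section IV-B, (4) holds for these values.

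Let $k$ be the first index such that $k=h$ or $|F_{k+1}\setminus F_k|>b$. Every set $X$ outside $F_k$ with $|X|\le b$ then satisfies
$$3\big(f(F_k\cup X)-f(F_k)\big)\ge|X|.$$
The left side is the rate, in the second part of the code, of the senders that meet $X$ and avoid $F_k$. Apply Lemma 1 to the group of senders that avoid $F_k$. It shows that the user decodes all of $B\setminus F_k$.

It remains to bound $|F_k\setminus Q_k|$. Let $P_j$ be a maximal acyclic subset of $F_j$. By Lemma 2 and (7), $|P_j|\le|F_j|/3$.

We claim that $|F_j|<3b$ for all $j\le k$. This is true for $j=0$. If it is true for $j$, then $|P_j|<b$, and Lemma 5 gives
$$|F_j|-|P_j|\le a. \tag{8}$$
Hence $|F_j|\le3a/2$. If $j<k$, then $|F_{j+1}|\le3a/2+b<3b$, which proves the claim. In particular, (8) holds for $j=k$.

Lemma 6 and the maximality of $Q_k$ give $|Q_k|\ge|P_k|$, so $|F_k\setminus Q_k|\le a$. The user decodes every message of $B$ outside $F_k\setminus Q_k$, and there are at least $b-a=t$ of them.

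## VII. Proof for Theorem 4

### A. Achievability

Every message is known to some user, so $d$ uncoded transmissions always suffice. We construct a code of length at most
$$R:=b+e,\qquad e:=(t-1-a)^+ .$$

For nonempty $V\subseteq[n]$, write $B_V:=\bigcap_{i\in V}B_i$. Note that $B_{[n]}=\emptyset$. We maintain a set $Z$ of messages and non-negative integer user rates $x_i$, with $x(V):=\sum_{i\in V}x_i$, subject to
$$x(V)+|B_V\cap Z|\le R\qquad\text{for all nonempty } V. \tag{9}$$

It suffices to reach $x([n])=R$ with $|B_i\cap Z|\ge t$ for all $i$. Indeed, let $\emptyset\neq T\subseteq B_i\cap Z$, and let $V$ be the set of users that lack all of $T$. Then
$$f(T)=R-x(V)\ge|B_V\cap Z|\ge|T|.$$
So $B_i\cap Z$ is routable, and the scalar generic code on $Z$ delivers it.

Call $V$ *tight* if (9) holds with equality. The left side of (9) is supermodular on intersecting pairs of sets, so the union of two intersecting tight sets is tight.

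*Step 1: start with one user.* Let $B_1$ be a smallest missing set. Starting from $Z=[m]$, delete $(|B_1|+t-R)^+$ messages of $B_1$. Set $x_1=t$ and all other rates to zero. Then (9) holds.

If a message was deleted, every user still lacks at least $R-t\ge2t-1$ messages of $Z$. If none was deleted, every user lacks at least $a+t$. In both cases
$$|B_i\cap Z|\ge2t-1-e\ge t\qquad\text{for all } i. \tag{10}$$

Now increase rates one unit at a time for as long as (9) allows. If $x([n])=R$, we are done. Otherwise let $\Delta:=R-x([n])>0$. Every user is in a tight set and $[n]$ is not tight, so the maximal tight sets partition $[n]$ into at least two parts. Let $V_1$ be the part containing user $1$.

*Step 2: exchange messages for rate.* Fix any set $Q$ of at most $t$ messages. We show that $x([n])=R$ can be reached by deleting at most $\Delta$ more messages, none of them in $Q$.

While $x([n])<R$, increase the rate of a user that lies in no tight set, if there is one. Otherwise take a maximal tight set $V$ that does not contain user $1$. It satisfies
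$$|B_V\cap Z|=R-x(V)\ge\big(R-x([n])\big)+x_1>t. \tag{11}$$
Delete from $Z$ a message of $(B_V\cap Z)\setminus Q$, and increase $x_i$ by one for some $i\in V$. Every tight set containing $i$ was a subset of $V$, so the deletion creates one unit of slack in its constraint. All other sets containing $i$ already had slack. Hence (9) is preserved.

*Step 3: choose $Q$.* All quantities below refer to the end of Step 1.

If $|B_{V_1}\cap Z|\ge t$, let $Q$ consist of $t$ messages of this set. The users in $V_1$ keep these messages. By (11), every other user lacks at least $\Delta+t$ messages of $Z$, and so keeps at least $t$.

If $|B_{V_1}\cap Z|\le t-1$, take $Q=\emptyset$. Then $x(V_1)\ge R-t+1$, and any other part has rate at least $R-b=e$. Thus $\Delta\le t-1-e$, and by (10) every user keeps at least $t$ messages.

### B. Converse

If $a\ge t-1$, the value in (2) is $r$. The complete–$S$ population needs at least this length, by Theorem 2.

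Let $a<t-1$, and put $c:=\min\{t-1,m-b\}$. The value in (2) is then $b+c-a$. Split $[m]$ into a set $K$ of size $c$ and its complement $X$. Take the following population:

- one user $u_0$ that lacks a set $B_0\subseteq X$ of size $b$;
- for every $X'\subseteq X$ with $a+t-c\le|X'|\le b-c$, one user that lacks $K\cup X'$.

All side information sizes are in $S$. Every message is known to someone, because $u_0$ knows $K$ and $a+t-c<b\le|X|$. Given an achievable rate vector, take the desired sets of Lemma 2.

Let $U$ be a stopping set with $|U\cap X|\le b-c$. We claim that $|U|\le a$. Choose $X'$ with $U\cap X\subseteq X'\subseteq X$ and $|X'|=\max\{|U\cap X|,\,a+t-c\}$. The user that lacks $K\cup X'$ desires $t$ messages outside $U$. This is impossible if $X'=U\cap X$, since $|K|<t$. So this user lacks exactly $a+t$ messages, which gives $|U|\le a$.

Since $2a\le b-c$, the stopping sets covered by the claim are closed under unions. Their union $Y$ therefore has at most $a$ elements.

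Every stopping subset of $K$ lies in $Y$. A stopping subset of $B_0$ avoids $D_0$, so it has at most $b-t\le b-c$ elements and also lies in $Y$. Hence both $K\setminus Y$ and $B_0\setminus Y$ are acyclic.

Only $u_0$ stores messages of $K$, and it stores none of $B_0$. Lemma 2 now gives
$$\sum_J\ell_J\ \ge\ f(K\setminus Y)+f(B_0\setminus Y)\ \ge\ |K\setminus Y|+|B_0\setminus Y|\ \ge\ c+b-a .$$

## VIII. Conclusion

For consecutive complete–$S$ users and arbitrary senders, a sparse MDS code on $s_{\max}+t$ messages is within a factor of two of every achievable rate vector. It attains the whole capacity region when $b\ge2a$, and it attains the optimal total length under every limit on sender storage. For general $S$, one code that depends only on the senders is within a factor of five.

Three questions remain open: the exact capacity region when $b<2a$, the best constant in Theorem 3, and the worst-case population when $b<3t-1$.
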